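# Liftable Coresets for Fair Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Jiang and Vishnoi [15] built coresets for fair $k$-median ($z=1$) and fair $k$-means ($z=2$) by merging data points into batches. Such a coreset does more than preserve the objective. Any clustering of it *lifts* to the data by letting points follow their batches, and the lift meets the same fairness constraints exactly. The smaller, sampling-based coresets found since then come with no such map. We ask how many batches lifting requires, and give matching upper and lower bounds.

Let $\Gamma$ be the number of distinct combinations of groups in the data. In any fixed dimension $d$, the answer is $\tilde\Theta(\Gamma k\,\varepsilon^{-\max\{d/2,\,z\}})$, and our construction runs in time nearly linear in the number $n$ of points. Earlier constructions of this kind for arbitrary data have exponent at least $d$, and they either depend on $n$ or are at least quadratic in $k$. In unbounded dimension, the optimal number of batches is $\Gamma k^{\Theta(1/\varepsilon^2)}$, which is exponentially more than is needed to preserve the objective alone.

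## 1 Introduction

Fair clustering asks for a cheap clustering in which every protected group is suitably represented in every cluster [8, 3]. Without constraints, the centers determine the clustering, because each point joins its nearest center. With fairness constraints they do not. Deciding who goes where is an integer program even when the centers are known.

This matters when a coreset is used. Solving the problem on a sampled coreset gives centers, and says how many people of each kind each center should receive. To learn *which* people, one returns to the coordinates of the full dataset and solves transportation problems. That step is repeated for every choice of centers and constraints.

The coresets of Huang, Jiang and Vishnoi [15] allow a shortcut. They cut the data into batches, fixed before any centers or constraints are chosen. If a solution sends 30 units of a batch to one center and 70 to another, we can split its 100 members at random in these numbers. This computes no distances, splits no individual, and reproduces all group counts. Fiedler and Gritzmann [11] pointed out the importance of such fast extensions for weight-constrained clustering. The optimal size of such a summary does not seem to have been studied.

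> *How few batches suffice so that every fair clustering problem on the data can be solved on the batches, losing only a factor $1+\varepsilon$?*

**Our contributions.** We call such a partition an *$\varepsilon$-batching*. If each batch can also be replaced by one weighted point, we obtain a *liftable coreset* (Section 2). Table 1 summarizes the bounds, where $\tilde O$ hides powers of $\log(\Gamma k/\varepsilon)$.

- For fixed $d$, we construct liftable coresets of size $\tilde O(\Gamma k\,\varepsilon^{-\max\{d/2,z\}})$ (Theorem 4.1). For $d\ge2z$ this halves the best previous exponent of $1/\varepsilon$. The size is also nearly linear in $k$ and independent of $n$.
- In every dimension there is an $\varepsilon$-batching of size $\Gamma k^{O(1/\varepsilon^2)}$ (Theorem 5.1).
- Both bounds are tight for every group structure, the first up to logarithms and the second up to the constant in the exponent (Theorem 6.1).

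| | $k$-median | $k$-means |
|---|---|---|
| Moving points [14, 22, 23] | $O(\Gamma k\varepsilon^{-d}\log n)$ | $O(\Gamma k\varepsilon^{-d}\log n)$ |
| [15] | $O(\Gamma k^2\varepsilon^{-d})$ | $O(\Gamma k^3\varepsilon^{-d-1})$ |
| [11], for $\Gamma=1$ | | $O(k^2\varepsilon^{-d-1})$ |
| This paper, fixed $d$ | $\tilde\Theta(\Gamma k\varepsilon^{-\max\{d/2,1\}})$ | $\tilde\Theta(\Gamma k\varepsilon^{-\max\{d/2,2\}})$ |
| This paper, unbounded $d$ (batchings) | $\Gamma k^{\Theta(1/\varepsilon^2)}$ | $\Gamma k^{\Theta(1/\varepsilon^2)}$ |

*Table 1: Sizes of summaries obtained by merging points.*

### 1.1 Other related works

Fair coresets were introduced in [22]. The constructions of [15] and [11] both refine that of Har-Peled and Kushal [13]. The closest work to ours is [11], whose definition of a coreset includes a map that extends clusterings to the data. We require this map to come from a partition, as it does in their construction. Data that form a full grid are treated in [12].

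Sampling gives much smaller coresets when no lift is required [1, 5, 16, 21]. Prabhu, Schwiegelshohn and Shyam [20] obtain size $\tilde O(k\varepsilon^{-z-2})$ per combination of groups, in any dimension. Our lower bounds show that no partition can match this. Our dimension-free upper bound adapts the recursive splitting used for unconstrained $k$-means in [10, 2].

## 2 Problem definition

The input is a set $X$ of $n$ points in $\mathbb R^d$, which may share locations, and groups $P_1,\dots,P_l\subseteq X$, which may overlap. We take $P_1=X$, so that group counts include cluster sizes. The *profile* of a point is the set of groups containing it, and $\Gamma$ is the number of distinct profiles. Throughout, $z\in\{1,2\}$.

A *clustering* is a map $\sigma:X\to[k]$. For centers $C=(c_1,\dots,c_k)$ we write $c_x=c_{\sigma(x)}$ and
$$\mathrm{cost}(\sigma,C)=\sum_{x\in X}\|x-c_x\|^z .$$
The clustering *satisfies* $F\in\mathbb Z_{\ge0}^{k\times l}$ if $|\sigma^{-1}(i)\cap P_j|=F_{ij}$ for all $i,j$. As in [15], $\mathcal K_z(X,F,C)$ is the least cost of a clustering that satisfies $F$, or $\infty$ if there is none.

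A *batching* $\mathcal B$ is a partition of $X$ in which each part has a single profile. Its size is the number of parts. A *plan* $\tau$ consists of integers $\tau(B,i)\ge0$ with $\sum_i\tau(B,i)=|B|$ for each $B\in\mathcal B$. Its *lift* distributes the members of each batch among the clusters uniformly at random in these numbers. All outcomes satisfy the same matrix $F$, and the expected cost is
$$\mathrm{cost}(\tau,C)=\sum_{B,i}\frac{\tau(B,i)}{|B|}\sum_{x\in B}\|x-c_i\|^z .$$
Let $\mathcal K_z(\mathcal B,F,C)$ be the least cost of a plan that satisfies $F$. It is at least $\mathcal K_z(X,F,C)$.

**Definition 2.1 ($\varepsilon$-batching).** A batching $\mathcal B$ is an $\varepsilon$-batching if $\mathcal K_z(\mathcal B,F,C)\le(1+\varepsilon)\,\mathcal K_z(X,F,C)$ for all $F$ and $C$.

**Definition 2.2 (Liftable coreset).** A liftable $\varepsilon$-coreset is an $\varepsilon$-batching together with a point $\hat B\in\mathbb R^d$ of weight $|B|$ for each batch, such that for every plan $\tau$ and every $C$,
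$$\sum_{B,i}\tau(B,i)\,\|\hat B-c_i\|^z\in(1\pm\varepsilon)\,\mathrm{cost}(\tau,C).$$

The points $\hat B$ then preserve every value $\mathcal K_z(X,F,C)$ up to $1\pm3\varepsilon$. Consider any fairness notion given by a family of matrices $F$, such as the proportional bounds of [3]. A $\gamma$-approximate solution on the coreset lifts to a feasible clustering of $X$ that is $(1+O(\varepsilon))\gamma$-approximate in expectation.

**Remark 2.3.** Our results also hold if clusterings and plans are both fractional. The upper bounds extend by convex combination, and the lower bounds never use integrality.

## 3 Technical overview

Take an optimal constrained clustering and shuffle its labels inside each batch. The counts are unchanged, and the cost rises by an average of the costs of swapping two points. For $k$-means a swap costs $2\langle x-y,c_x-c_y\rangle$, which is nonnegative by optimality. Thus $x\mapsto c_x$ is a *monotone* vector field. For $k$-median we dominate the swap cost by such a field.

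For one known monotone field $g$, we can lay a grid of side $\delta$ on the points $x+g(x)$ and lose only $\delta^2$ per point. This is Minty's parametrization [18], used as in Dudley's approximation of convex bodies [9], and it explains the exponent $d/2$.

The difficulty is that the batches must be chosen before $g$. We first use Blackwell's approachability argument [4] to find a distribution over partitions that is good in expectation for every $g$. We then assemble one partition from independently sampled cells, removing a constant fraction of the points per phase. The scheme is inspired by partitions with low crossing number [6, 17]. Uniform convergence holds because optimal clusterings are described by $O(k)$ centers and dual prices, a viewpoint also used in [21].

To make the error multiplicative and the size independent of $n$, we use rings around an approximate solution [7] and merge the light ones [5]. As in [16], few rings matter for any given $C$. We choose the ring centers from nested nets, so that only $O(k\log(1/\varepsilon))$ rings matter in the whole dataset.

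## 4 Liftable coresets in fixed dimension

Constants in this section depend on $d$. Put $D=\max\{d,2z\}$.

**Theorem 4.1 (Liftable coreset for fair $k$-median and $k$-means).** There is a randomized algorithm that, with probability at least $0.9$, outputs a liftable $\varepsilon$-coreset of size
$$O\big(\Gamma k\,\varepsilon^{-D/2}\log^{D+2}(\Gamma k/\varepsilon)\big).$$
Given an $O(1)$-approximate unconstrained solution for each profile, it runs in time $nk\cdot\mathrm{polylog}(n/\varepsilon)+\Gamma\cdot\mathrm{poly}(k,1/\varepsilon,\log n)$.

The reduction to one profile from [15] carries over.

**Lemma 4.2 (Reduction to one profile).** Regard the points of each profile as an instance with $l=1$. A union of $\varepsilon$-batchings of these instances is an $\varepsilon$-batching of $X$. The same holds for liftable $\varepsilon$-coresets.

*Proof.* Restrict an optimal clustering for $(F,C)$ to each profile. Replace each restriction by a plan with the same cluster sizes and at most $1+\varepsilon$ times its cost. Together these plans satisfy $F$. The condition in Definition 2.2 adds up over profiles. ∎

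For the rest of this section $l=1$, so $F$ only prescribes cluster sizes. Number the points by a bijection $\iota:X\to[n]$. Call $\sigma$ *regular* for $C$ if both of the following hold:

- it is cheapest among the clusterings with its cluster sizes;
- for some $\lambda,\theta\in\mathbb R^k$, each $\sigma(x)$ is the unique minimizer over $i$ of $\|x-c_i\|^z+\lambda_i+\theta_i\iota(x)$.

**Lemma 4.3 (Regular optima).** Every finite value $\mathcal K_z(X,F,C)$ is attained by a regular clustering.

*Proof.* Consider the transportation problem with costs $\|x-c_i\|^z+\theta_i\iota(x)$. The alternating sum of costs around a simple cycle is a nonconstant affine function of $\theta$, since each center on the cycle has two distinct neighbors. Choose $\theta$ so that none of these sums vanishes, and so small that every optimal vertex is also optimal for $\theta=0$. Two different optima would yield a cycle of cost zero. So the optimum is unique, and hence an integral vertex. Strict complementarity supplies $\lambda$. ∎

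For a symmetric function $\psi$ of two points and a set $B$, define
$$L_\psi(B)=\frac1{2|B|}\sum_{x,y\in B}\psi(x,y),\qquad L_\psi(\emptyset)=0.$$
For a family of sets, $L_\psi$ denotes the sum over the family. Given $\sigma$ and $C$, the *swap cost* is
$$\mathrm{sw}(x,y)=\|x-c_y\|^z+\|y-c_x\|^z-\|x-c_x\|^z-\|y-c_y\|^z .$$
It is nonnegative when $\sigma$ is regular. The plan $\tau(B,i)=|B\cap\sigma^{-1}(i)|$ has the same cluster sizes as $\sigma$, and expanding the definitions gives
$$\mathrm{cost}(\tau,C)=\mathrm{cost}(\sigma,C)+L_{\mathrm{sw}}(\mathcal B).\tag{1}$$

### 4.1 The case of one cube

For a field $g:Y\to\mathbb R^d$, write
$$[g](x,y)=\langle x-y,\,g(x)-g(y)\rangle,\qquad \|g\|_2^2=\sum_{x\in Y}\|g(x)\|^2 .$$
Call $g$ *monotone* if $[g]\ge0$. If $\bar B$ denotes the mean of $B$, then
$$L_{[g]}(B)=\sum_{x\in B}\langle x-\bar B,\,g(x)\rangle.\tag{2}$$

**Lemma 4.4 (One distribution for all monotone fields).** Let $Y$ have diameter at most $\rho$, and let $0<\delta\le1/2$. There is a list of $\lceil\delta^{-2}\rceil$ partitions of $Y$, each into $O(\delta^{-d}\log(1/\delta))$ cells of diameter at most $\delta\rho$, such that a uniformly random member $\mathcal P$ satisfies
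$$\mathbb E\,L_{[g]}(\mathcal P)\le4\delta^2\rho\sqrt{|Y|}\;\|g\|_2\qquad\text{for every monotone }g.$$

*Proof.* Scale so that $\rho=1$.

*One field.* We first find, for a given monotone $g$, a partition of the stated kind with
$$L_{[g]}(\mathcal P)\le2\delta^2\sqrt{|Y|}\,\|g\|_2.\tag{3}$$
If $g=0$, use a grid. Otherwise scale $g$ so that $\|g\|_2^2=|Y|$. Put $x$ in class $t$, where $t\ge0$ is the least integer with $\|g(x)\|\le2^t$.

For $t\le\lceil\log_2(1/\delta)\rceil$, the image of class $t$ under $x\mapsto x+2^{-t}g(x)$ has diameter at most $3$. Cover the image by $O(\delta^{-d})$ grid cubes of diameter $\delta$, and take their preimages as cells. Two points of one cell satisfy
$$\|x-y\|^2+2^{1-t}[g](x,y)\le\delta^2 .$$
Both terms are nonnegative, so $\|x-y\|\le\delta$ and $[g](x,y)\le2^{t-1}\delta^2$. These cells therefore contribute at most $\frac{\delta^2}2\sum_x\max\{1,\|g(x)\|\}\le\delta^2|Y|$.

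The remaining points have $\|g(x)\|>1/\delta$. Partition them by an ordinary grid of diameter $\delta$. By (2) they contribute at most $\delta\sum\|g(x)\|\le\delta^2\sum\|g(x)\|^2\le\delta^2|Y|$, with the sums over these points. This proves (3).

*All fields.* The monotone fields form a closed convex cone. Let $\Pi$ be the Euclidean projection onto it. For any field $U$, the field $U-\Pi U$ is the point of the polar cone nearest to $U$.

Start with $U_0=0$. In round $t$, let $\mathcal P_t$ satisfy (3) for $g=\Pi U_{t-1}$. Put $v_t(x)=x-\bar B$ for $x\in B\in\mathcal P_t$, and set $U_t=U_{t-1}+v_t$. Since $U_{t-1}-\Pi U_{t-1}$ lies in the polar cone, we have $\|\Pi U_t\|_2\le\|\Pi U_{t-1}+v_t\|_2$.

Let $e_t=\|\Pi U_t\|_2/\sqrt{|Y|}$. By (2), (3) and $\|v_t(x)\|\le\delta$,
$$e_t^2\le e_{t-1}^2+4\delta^2e_{t-1}+\delta^2 .$$
Induction gives $e_t\le1+3\delta^2t$. For $T=\lceil\delta^{-2}\rceil$ and any monotone $g$,
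$$\frac1T\sum_{t\le T}L_{[g]}(\mathcal P_t)=\frac{\langle U_T,g\rangle}T\le\frac{\langle\Pi U_T,g\rangle}T\le4\delta^2\sqrt{|Y|}\,\|g\|_2.\qquad∎$$

### 4.2 The construction

Assume that $\varepsilon$ is below a small constant. Let $\eta$ be the allowed failure probability, and put
$$M=k\varepsilon^{-D/2},\qquad\Lambda=\log\frac k{\varepsilon\eta}.$$
We aim for size $O(M\Lambda^2)$ and error $O(\varepsilon\Lambda^2)$, and rescale $\varepsilon$ at the end.

Let $A$ be the $k$ centers of the approximate unconstrained solution. We call them *anchors*. If their cost is zero, Step 1 of the algorithm below is already exact. Otherwise scale space so that
$$\sum_x\mathrm{dist}(x,A)^z=O(1),\quad\text{and every clustering with any centers costs }\Omega(1).\tag{4}$$

**Nets.** Order a finite set $V$ so that each point is farthest from its predecessors. Let $\varrho(v)$ be the distance from $v$ to its predecessors, with $\varrho=\infty$ for the first point. The set $N_t(V)=\{v:\varrho(v)>t\}$ has pairwise distances greater than $t$, and every point of $V$ is within distance $t$ of it. Put $A_j=N_{2^j}(A)$, so that $A_{j+1}\subseteq A_j$.

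**Rings.** A point $x$ has *level* $j$ if $2^{j-1}<\mathrm{dist}(x,A)\le2^j$. Its anchor $a_x$ is then the nearest point of $A_j$. The distance $r_x=\|x-a_x\|$ lies in $(2^{j-1},2^{j+1}]$. The *ring* $(a,j)$ consists of the points of level $j$ with anchor $a$. The *weight* of a set is $w(B)=\sum_{x\in B}r_x^z$, and the total weight is $O(1)$.

**Zones.** A ring is *heavy* if its weight is at least $1/M$. For each anchor, scan its nonempty rings by level and merge consecutive light rings into *runs*. Close a run when its weight reaches $1/M$, when a heavy ring comes next, or when no rings remain. Each run has weight less than $2/M$. A *zone* is a heavy ring or a run. There are $O(M)$ zones.

**Pieces.** Enclose each heavy ring $(a,j)$ in the cube of side $2^{j+2}$ centered at $a$. If a cube of diameter $\rho_Q$ holds the subset $Q$ of the ring, put $W_Q=|Q|\rho_Q^z$. While some $W_Q>1/k$, split that cube into $2^d$ equal cubes. The final nonempty sets $Q$ are the *pieces*.

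Initially $\sum W_Q=O(1)$, and a split at least halves the contribution of its cube. So there are $O(k)$ splits, of depth $O(\Lambda)$, and $O(M)$ pieces.

Set $\delta_Q=\min\{1/2,(MW_Q)^{-1/D}\}$. Since $D\ge2z$ and $W_Q\le1/k$,
$$\delta_Q^{2z}\,W_Q\le M^{-2z/D}\,W_Q^{1-2z/D}\le\varepsilon^z/k.\tag{5}$$
Choose an integer $m_Q=O(\delta_Q^{-D}\Lambda)$ that is at least $\delta_Q^{-D}$ and at least the bound on the number of cells in Lemma 4.4 for $\delta_Q$. Then $\sum_Qm_Q=O(M\Lambda)$.

**Algorithm 1: LiftableCoreset.**

1. Make each run a batch. For each anchor, make the points located exactly at it a batch, represented by that anchor.
2. Repeat the following for $\Phi=\Theta(\Lambda)$ phases, for each piece $Q$ whose set $Y$ of unbatched points is nonempty.
   - Compute the list of Lemma 4.4 for $(Y,\rho_Q,\delta_Q)$, and put $s=\lceil|Y|/(2m_Q)\rceil$.
   - Draw $\lceil|Y|/(4s)\rceil$ independent *candidates*. For each, pick a uniform partition from the list and the cell of a uniform point of $Y$. The candidate is a uniform $s$-subset of this cell, or is empty if the cell has fewer than $s$ points.
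   - Go through the candidates in order. If at least $s/2$ points of a candidate lie in no earlier candidate of this phase, make those points a *sampled batch*.
3. Make the unbatched points of each piece a *leftover batch*.
4. For a batch $B$ inside a zone with anchor $a$, let $r_B=(w(B)/|B|)^{1/z}$. Let $\hat B$ be the point at distance $r_B$ from $a$ on the ray from $a$ through $\bar B$. Use any ray if $\bar B=a$.

A piece has at most $m_Q$ candidates per phase, so there are $O(M\Lambda^2)$ batches. Batches located at anchors cause no error, and we ignore them from now on.

### 4.3 Analysis

Fix centers $C$. A pair $(a,j)$ with $a\in A_j$ is *active* if some $c\in C$ satisfies $\varepsilon2^j\le\|c-a\|\le2^j/\varepsilon$. A zone with anchor $a$, lowest level $j_1$ and highest level $j_2$ is active if $(a,j)$ is active for some $j\in[j_1,j_2]$. A piece is active if its ring is. For an inactive zone, every $c\in C$ satisfies
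$$\|c-a\|<\varepsilon2^{j_1}\quad\text{or}\quad\|c-a\|>2^{j_2}/\varepsilon.\tag{6}$$
Put $\kappa=1/(16\sqrt d)$ and $C_Q=\{c\in C:\mathrm{dist}(c,Q)<\kappa\rho_Q\}$.

**Lemma 4.5 (Few active zones).** There are $O(k\Lambda)$ active zones and active pieces, and $\sum_Q|C_Q|=O(k\Lambda)$.

*Proof.* Fix $j$. Put $t_1=\varepsilon2^j/3$ and $t_2=4\cdot2^j/\varepsilon$, and write $N_t=N_t(A\cup C)$. Let $(a,j)$ be active with witness $c$, and choose $a',c'\in N_{t_1}$ within distance $t_1$ of $a$ and $c$. Then $0<\|a'-c'\|\le t_2/2$, and distinct anchors of $A_j$ give distinct points $a'$.

If $a'\notin N_{t_2}$, charge the pair to $a'$. Otherwise $c'\notin N_{t_2}$, and $a'$ is the only point of $N_{t_2}$ within distance $t_2/2$ of $c'$. In that case charge the pair to $c'$.

Each $v\in A\cup C$ is charged at most twice for this $j$, and only if $t_1<\varrho(v)\le t_2$. This holds for $O(\log(1/\varepsilon))$ values of $j$, so there are $O(k\Lambda)$ active pairs. Zones with the same anchor have disjoint ranges of levels, and splitting adds $O(k)$ pieces. This proves the first claim.

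Suppose $c\in C_Q$ and $Q$ lies in the ring $(a,j)$. Since $\kappa\rho_Q\le2^{j-2}$, we have $2^{j-2}<\mathrm{dist}(c,A)<2^{j+1}$ and $\|c-a\|<2^{j+2}$. Given $c$, this leaves $O(1)$ choices of $j$ and, by packing, $O(1)$ choices of $a$. In one ring, $O(1)$ cubes qualify at each of the $O(\Lambda)$ depths. ∎

Now fix a regular $\sigma$. Write $\mathrm{cost}=\mathrm{cost}(\sigma,C)$ and $R_x=\|c_x-a_x\|$. By (4) and the triangle inequality,
$$1+\sum_x(r_x^z+R_x^z)=O(\mathrm{cost}).\tag{7}$$

**Lemma 4.6 (Single swaps).** If $x$ and $y$ lie in one zone, then
$$\mathrm{sw}(x,y)\le2\varepsilon^{1-z}\|x-y\|^z+\varepsilon(R_x^z+R_y^z).\tag{8}$$
Every subset $B$ of an inactive zone satisfies
$$L_{\mathrm{sw}}(B)=O(\varepsilon)\sum_{x\in B}(r_x^z+R_x^z).\tag{9}$$

*Proof.* For $z=1$, the triangle inequality gives $\mathrm{sw}\le2\min\{\|x-y\|,R_x+R_y\}$. For $z=2$, we have $\mathrm{sw}=2\langle x-y,c_x-c_y\rangle\le2\|x-y\|(R_x+R_y)$. Both bounds imply (8).

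In an inactive zone, (6) leaves two cases. Either $R_x,R_y<2\varepsilon\min\{r_x,r_y\}$, or $\|x-y\|\le2^{j_2+2}<4\varepsilon\max\{R_x,R_y\}$. Since $\|x-y\|\le r_x+r_y$, the same bounds give $\mathrm{sw}=O(\varepsilon)(r_x^z+r_y^z+R_x^z+R_y^z)$ in both cases. Summing over pairs proves (9). ∎

For $k$-median we must also control the curvature of the distance function near a center. Let $u_c(x)=(x-c)/\|x-c\|$, with $u_c(c)=0$. This is a subgradient of $\|\cdot-c\|$, so it is monotone. For $x,y$ in a piece $Q$, define
$$\chi(x,y)=\max\big\{[u_c](x,y):\ c\in C,\ \mathrm{dist}(c,\{x,y\})<\kappa\rho_Q\big\},$$
with $\max\emptyset=0$. The map $u_c$ is $1/t$-Lipschitz on the points at distance at least $t$ from $c$. Hence, for every $c\in C$,
$$[u_c](x,y)\le\chi(x,y)+\frac{\|x-y\|^2}{\kappa\rho_Q},\qquad\text{and}\qquad\chi\le[h_Q]\ \text{ for }\ h_Q=\sum_{c'\in C_Q}u_{c'}.\tag{10}$$

**Lemma 4.7 (Expected loss).** Take any subset of each piece $Q$, and let $\mathcal P_Q$ be its random partition from Lemma 4.4, with parameters $\rho_Q$ and $\delta_Q$. Then
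$$\sum_Q\mathbb E\,L_{\mathrm{sw}}(\mathcal P_Q)=O(\varepsilon\Lambda)\,\mathrm{cost}.$$
For $z=1$, also $\sum_Q\mathbb E\,L_\chi(\mathcal P_Q)=O(\varepsilon\Lambda)$.

*Proof.* By (7) and (9), the inactive pieces contribute $O(\varepsilon)\,\mathrm{cost}$ to the first sum.

Let $z=2$, and let $Q$ be an active piece with anchor $a$. On $Q$ we have $\mathrm{sw}=[g]$ for $g(x)=2(c_x-a)$, so $g$ is monotone. Lemma 4.4 and (5) give
$$\mathbb E\,L_{\mathrm{sw}}(\mathcal P_Q)\le\frac{8\varepsilon}{\sqrt k}\Big(\sum_{x\in Q}R_x^2\Big)^{1/2}.$$
Sum over the $O(k\Lambda)$ active pieces using Cauchy–Schwarz, and apply (7).

Let $z=1$. By convexity,
$$\|y-c_x\|-\|x-c_x\|\le\langle u_{c_x}(y),y-x\rangle=[u_{c_x}](x,y)+\langle u_{c_x}(x),y-x\rangle .$$
Add the same inequality with $x$ and $y$ exchanged, and use (10). For a fixed $x_0\in Q$, this yields $0\le\mathrm{sw}\le[g]$ on $Q$, where
$$g(x)=2h_Q(x)+\frac{2(x-x_0)}{\kappa\rho_Q}-u_{c_x}(x).$$
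So $g$ is monotone, and $\|g(x)\|=O(1+|C_Q|)$. Lemma 4.4 and (5) give $\mathbb E\,L_{\mathrm{sw}}(\mathcal P_Q)=O(\varepsilon/k)(1+|C_Q|)$. Applied to $h_Q$, they give $\mathbb E\,L_\chi(\mathcal P_Q)=O(\varepsilon/k)|C_Q|$. Sum the first bound over the active pieces and the second over all pieces, using Lemma 4.5. ∎

The next lemma passes from expectations to one outcome that works for all queries.

**Lemma 4.8 (Sampling).** With probability at least $1-\eta$, both of the following hold.

(i) The leftover batches have total weight at most $\varepsilon^z$.

(ii) For every $C$ and every regular $\sigma$, the family $\mathcal S$ of sampled batches has $L_{\mathrm{sw}}(\mathcal S)=O(\varepsilon\Lambda^2)\,\mathrm{cost}$. For $z=1$, it also has $L_\chi(\mathcal S)=O(\varepsilon\Lambda^2)$.

*Proof.* (i) Consider one piece in one phase. In each partition, the cells with fewer than $s$ points hold at most $m_Q(s-1)<|Y|/2$ points. So a candidate is nonempty with probability at least $1/2$.

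A fixed point lies in a given candidate with probability at most $s/|Y|$. It therefore lies in some earlier candidate with probability at most $1/4$. By Markov's inequality, a nonempty candidate yields a batch with probability at least $1/2$. The expected number of points batched is thus at least
$$\frac{|Y|}{4s}\cdot\frac14\cdot\frac s2=\frac{|Y|}{32}.$$
The values $r_x$ within a piece differ by a factor of at most $4$. So the expected leftover weight is $O((31/32)^\Phi)$, and (i) fails with probability at most $\eta/2$.

(ii) Let $\Psi$ consist of the functions $\mathrm{sw}$ for all $C$ and all regular $\sigma$, together with the functions $\chi$ for all $C$ if $z=1$.

*Counting patterns.* For a triple $\zeta=(x,y,t)$ with $x,y$ in one piece, let $I_\psi(\zeta)$ be the indicator of $\psi(x,y)>t$. On any $2N$ triples, the values of $I_\psi$ are determined by $O(Nk^2)$ comparisons in the $k(d+2)$ real variables $(C,\lambda,\theta)$. Some comparisons identify $\sigma(x)$ and $\sigma(y)$, or the centers entering $\chi$. The others compare each possible value of $\psi$ with $t$.

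Each comparison uses $O(1)$ arithmetic operations and square roots. By quantifier elimination, it is a Boolean combination of $O(1)$ polynomial inequalities of degree $O(1)$. Any $p\ge v$ polynomials of bounded degree in $v$ variables have $(O(p/v))^v$ sign patterns [19]. So $\Psi$ induces at most $G=(2Nk)^{O(k)}$ patterns on the triples.

*Truncation.* Condition on the earlier phases, and let $Z_1,\dots,Z_N$ be the candidates of the current phase over all pieces. They are independent, and $\log G=O(k\Lambda)$. On a piece $Q$, put $b_Q=2\varepsilon^{1-z}\rho_Q^z$ and $\psi^\flat=\min\{\psi,b_Q\}$.

Let $\beta=\varepsilon/k$. If $s\ge2$, then $s\le|Y|/m_Q$, and therefore $s\rho_Q^z\le W_Q/m_Q\le1/M\le\varepsilon^z/k$. This says that $b_Q\le2\beta/s$.

From $Z_i$ draw a triple $\zeta_i$ as follows. Choose $x,y\in Z_i$ independently and uniformly, and choose $t$ uniformly in $[0,2\beta/s]$. Replace $t$ by $\infty$ if $t>b_Q$. If $|Z_i|\le1$, take any triple with $t=\infty$. Then
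$$\mathbb E[I_\psi(\zeta_i)\mid Z_i]=L_{\psi^\flat}(Z_i)/\beta .$$

*Symmetrization.* Let $(\zeta_i')$ be an independent copy of $(\zeta_i)$, and put
$$\Delta=\sup_{\psi\in\Psi}\ \frac1\beta\sum_i\big(L_{\psi^\flat}(Z_i)-2\,\mathbb E\,L_{\psi^\flat}(Z_i)\big).$$
Jensen's inequality gives
$$\mathbb E\,(3/2)^\Delta\le\mathbb E\,\sup_\psi\prod_i(3/2)^{I_\psi(\zeta_i)-2I_\psi(\zeta_i')}.$$
Exchanging each $\zeta_i$ with $\zeta_i'$ according to a fair coin does not change the right side. Fix the triples, and bound the supremum by a sum over the at most $G$ patterns. For one pattern the factors are independent, and each has mean $1$, $2/3$ or $(3/2+4/9)/2<1$. Hence $\mathbb E\,(3/2)^\Delta\le G$. With probability at least $1-\eta/2$, we get $\beta\Delta=O(\varepsilon\Lambda)$ in all $\Phi$ phases.

*Conclusion.* Given a partition $\mathcal P$ of $Y$, a candidate $Z$ with $s\ge2$ satisfies
$$\mathbb E\,L_\psi(Z)=\sum_{B\in\mathcal P,\ |B|\ge s}\frac{|B|}{|Y|}\cdot\frac{s-1}{|B|-1}\,L_\psi(B)\le\frac s{|Y|}\,L_\psi(\mathcal P).$$
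For $s=1$ the left side is zero. A piece has at most $2|Y|/s$ candidates, so their total expected loss is at most $2\,\mathbb E\,L_\psi(\mathcal P_Q)$.

A sampled batch $B\subseteq Z$ has $|B|\ge|Z|/2$. Since $\psi^\flat\ge0$, it follows that $L_{\psi^\flat}(B)\le2L_{\psi^\flat}(Z)$. Applying Lemma 4.7 in each phase proves (ii) for the truncated functions. Finally, $\chi^\flat=\chi$ because $\chi\le2\rho_Q$, and $\mathrm{sw}\le\mathrm{sw}^\flat+\varepsilon(R_x^z+R_y^z)$ by (8). By (7), the last term adds only $O(\varepsilon)\,\mathrm{cost}$. ∎

### 4.4 Proof of Theorem 4.1

Assume the events of Lemma 4.8, and fix $C$. Call a batch *coarse* if it is an active run or a leftover batch. The coarse batches have total weight $O(k\Lambda/M)+\varepsilon^z=O(\varepsilon^z\Lambda)$.

**The batching property.** Let $\sigma$ be regular. By (8), a coarse batch has
$$L_{\mathrm{sw}}(B)\le O(\varepsilon^{1-z})\,w(B)+\varepsilon\sum_{x\in B}R_x^z .$$
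Inactive runs are covered by (9), and sampled batches by Lemma 4.8. With (7), this gives $L_{\mathrm{sw}}(\mathcal B)=O(\varepsilon\Lambda^2)\,\mathrm{cost}$. By (1) and Lemma 4.3, $\mathcal B$ is an $O(\varepsilon\Lambda^2)$-batching.

**The representatives.** For a batch $B$ with anchor $a$ and a center $c\in C$, put $R=\|c-a\|$ and
$$e(B,c)=\Big|\sum_{x\in B}\|x-c\|^z-|B|\,\|\hat B-c\|^z\Big| .$$
We will find numbers $e_B$ such that, for all $c\in C$,
$$e(B,c)\le O(\varepsilon)|B|R^z+e_B,\qquad\sum_Be_B=O(\varepsilon\Lambda^2).\tag{11}$$
This suffices. Multiply the bound for $c_i$ by $\tau(B,i)/|B|$ and sum. By (4) and $R^z\le2(\|x-c\|^z+r_x^z)$, the total is $O(\varepsilon\Lambda^2)\,\mathrm{cost}(\tau,C)$.

Let $\gamma_B=\|\hat B-\bar B\|=r_B-\|\bar B-a\|\le r_B$. For $z=2$, expanding the squares around $a$ gives
$$e(B,c)=2|B|\,|\langle\hat B-\bar B,\,c-a\rangle|\le2|B|\gamma_BR\le\varepsilon|B|R^2+|B|\gamma_B^2/\varepsilon .$$
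For $z=1$, the triangle inequality gives $e(B,c)\le2|B|\min\{r_B,R\}$. Every batch falls under one of three cases.

- *$B$ lies in an inactive zone.* By (6), either $R<2\varepsilon r_B$ or $r_B<2\varepsilon R$. Take $e_B=O(\varepsilon)\,w(B)$.
- *$B$ is coarse.* Take $e_B=2\varepsilon^{1-z}w(B)$.
- *$B$ is sampled from an active piece $Q$.* Its diameter is at most $\delta_Q\rho_Q$, so $r_B^2\le\|\bar B-a\|^2+\delta_Q^2\rho_Q^2$. Since $r_B=\Omega(\rho_Q)$, we get $\gamma_B=O(\delta_Q^2\rho_Q)$. For $z=2$, take $e_B=|B|\gamma_B^2/\varepsilon$. For $z=1$, convexity, (2) and (10) give
$$0\le\sum_{x\in B}\|x-c\|-|B|\,\|\bar B-c\|\le L_{[u_c]}(B)\le L_\chi(B)+O(|B|\delta_Q^2\rho_Q),$$
so take $e_B=L_\chi(B)+O(|B|\delta_Q^2\rho_Q)$.

The first two cases contribute $O(\varepsilon\Lambda)$ to $\sum e_B$. In the third case, (5) shows that the terms other than $L_\chi$ sum to $O(\varepsilon/k)$ per active piece. Lemmas 4.5 and 4.8 now give (11).

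**Size.** Run the algorithm on each profile with $\eta=1/(10\Gamma)$, and with $\varepsilon$ divided by a large constant times $\log^2(\Gamma k/\varepsilon)$. Lemma 4.2 gives the stated size and success probability.

**Running time.** Before forming rings, round the data as in [14]. Move each point with $\mathrm{dist}(x,A)\le\varepsilon/n$ to its nearest anchor. Move every other point, say of level $j$, to the nearest point of $\varepsilon2^j\mathbb Z^d$.

The $z$-th powers of the movements sum to $O(\varepsilon^z)$. By (4) and Minkowski's inequality, the cost of every clustering and every plan changes by a factor $1\pm O(\varepsilon)$. So (4) persists, and it suffices to treat the rounded data. These have $O(k\varepsilon^{-d}\log(n/\varepsilon))$ distinct locations.

If a field is constant on coincident points, then so is its projection under $\Pi$, by symmetry and uniqueness. By induction, the partitions in Lemma 4.4 never separate coincident points. Each projection is therefore a convex quadratic program of size $\mathrm{poly}(k,1/\varepsilon,\log n)$. The candidates of one phase have total size at most $2n$, and finding levels and anchors takes $O(nk)$ distance computations. ∎

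## 5 Extending to arbitrary dimension

**Theorem 5.1 (Dimension-free batching).** In any dimension, every dataset has an $\varepsilon$-batching of size at most $\Gamma k^{1+16/\varepsilon^2}$, for $0<\varepsilon\le1$.

*Proof.* By Lemma 4.2 we may assume one profile. There is a map $\phi$ from $\mathbb R^d$ into a Hilbert space with $\|\phi(x)-\phi(y)\|^2=\|x-y\|^z$. For $z=2$ it is the identity, and for $z=1$ it exists by Schoenberg's theorem [24]. Let $f$ be the field $x\mapsto\phi(x)$, and let $E_{\mathcal B}$ be the orthogonal projection that averages a field over each batch.

Start with the clusters of an optimal unconstrained solution, of cost $\mathrm{OPT}$. The energy $\|f-E_{\mathcal B}f\|_2^2$ is then at most $\mathrm{OPT}$.

Suppose that some $\sigma$ and $C$ have $L_{\mathrm{sw}}(\mathcal B)>\varepsilon\,\mathrm{cost}(\sigma,C)$. Cut each batch along the clusters of $\sigma$ to obtain $\mathcal B'$. Put $v=E_{\mathcal B'}f-E_{\mathcal B}f$ and $g(x)=\phi(c_x)$. Since $g$ is constant on the parts of $\mathcal B'$,
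$$L_{\mathrm{sw}}(\mathcal B)=2\langle f-E_{\mathcal B}f,g\rangle=2\langle v,g\rangle=2\|v\|_2^2+2\langle v,g-f\rangle\le2\|v\|_2^2+2\|v\|_2\sqrt{\mathrm{cost}(\sigma,C)}.$$
This forces $\|v\|_2^2>\varepsilon^2\,\mathrm{cost}(\sigma,C)/16\ge\varepsilon^2\,\mathrm{OPT}/16$.

Passing to $\mathcal B'$ lowers the energy by $\|v\|_2^2$ and multiplies the size by at most $k$. So the process stops within $16/\varepsilon^2$ steps. By (1), the result is an $\varepsilon$-batching. ∎

## 6 Lower bounds

The bounds below hold for batchings, and hence for liftable coresets.

**Theorem 6.1 (Optimality).** Fix any $\Gamma$ distinct profiles, any $k\ge2$, and a sufficiently small $\varepsilon$. There are datasets with these profiles on which every $\varepsilon$-batching has size

1. $\Omega(\Gamma k\varepsilon^{-z})$, on a line;
2. $\Omega(\Gamma k\varepsilon^{-d/2})$, in any fixed dimension $d$;
3. $\Gamma k^{\Omega(1/\varepsilon^2)}$, in dimension $O(\varepsilon^{-2}\log k)$.

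Each dataset consists of one copy of a multiset $X_0$ per profile. When we specify fewer than $k$ centers, the others are placed very far away.

Given centers $C$ and prices $\lambda\in\mathbb R^k$, put $f_i(x)=\|x-c_i\|^z+\lambda_i$, and let $\sigma(x)$ minimize $f_i(x)$. The *regret* of $x$ at center $i$ is $f_i(x)-f_{\sigma(x)}(x)\ge0$. Let $\mathrm{gap}(B)$ be the least total regret of sending all of $B$ to one center.

**Lemma 6.2.** Every $\varepsilon$-batching satisfies $\sum_B\mathrm{gap}(B)\le\varepsilon\,\mathrm{cost}(\sigma,C)$.

*Proof.* Let $F$ be the matrix of $\sigma$. A plan $\tau$ that satisfies $F$ has the same cluster sizes as $\sigma$, so the prices cancel. Hence $\mathrm{cost}(\tau,C)-\mathrm{cost}(\sigma,C)$ is the expected total regret of the lift, which is at least $\sum_B\mathrm{gap}(B)$. Apply Definition 2.1. ∎

### 6.1 The line case

Put $H=\lfloor k(33\varepsilon)^{-z}\rfloor\ge k$ and $T=(H/k)^{(z-1)/2}$. For $j\in[H]$, layer $j$ of $X_0$ consists of $n_j=4^{z(H-j)}$ points at $p_j=4^{j-H}$. Thus $n_jp_j^z=1$.

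Choose $J\subseteq[H]$ of size $k-1$ uniformly at random. Use the centers $c_0=0$ and $c_j=Tp_j$ for $j\in J$. Let $j^-$ be the predecessor of $j$ in $J\cup\{0\}$, and choose prices so that $f_{j^-}(p_j/2)=f_j(p_j/2)$.

The function $f_{j^-}-f_j$ is nondecreasing. On $[p_j/4,p_j]$ its slope is $2$ if $z=1$, and at least $\frac32Tp_j$ if $z=2$. So it is at least $3T/(8n_j)$ on the layers $\ge j$, and at most $-3T/(8n_j)$ on the layers $<j$. Consequently $\sigma$ sends layer $i$ to the center $c_j$ with the largest $j\le i$, and
$$\mathrm{cost}(\sigma,C)\le\Gamma\big(H+\tfrac43kT^z\big)\le3\Gamma H .$$
Write $B_j$, $B_{\ge j}$ and $B_{<j}$ for the parts of a batch in the indicated layers. Regrets telescope over consecutive centers, so
$$\mathrm{gap}(B)\ge\frac{3T}8\sum_{j\in J}\frac{\min\{|B_{\ge j}|,|B_{<j}|\}}{n_j}.$$

We always have $|B_{\ge j}|\le\frac43n_j$. So if $|B|\ge3n_j$, the minimum is at least $|B_j|$. The layers with $|B|<3n_j$ contribute at most $3$ to $\sum_j|B_j|/n_j$. Since $\sum_B\sum_j|B_j|/n_j=\Gamma H$,
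$$\mathbb E\sum_B\mathrm{gap}(B)\ge\frac{3T}8\cdot\frac{k-1}H\,\big(\Gamma H-3|\mathcal B|\big).$$
If $|\mathcal B|\le\Gamma H/6$, this is at least $3Tk\Gamma/32$. Lemma 6.2 then gives $\varepsilon\ge(k/H)^{1/z}/32$, contradicting the choice of $H$. ∎

### 6.2 Fixed dimension

Let $X_0$ consist of $\lfloor k/2\rfloor$ far-apart translates of the grid $\{1/q,2/q,\dots,1\}^d$. Choose a coordinate $u\in[d]$ and $\theta\in[0,1]$ uniformly. In each translate place two centers at $(\theta\pm1)e_u$, where $e_u$ is the $u$-th unit vector, and take all prices to be zero. Then $\mathrm{cost}(\sigma,C)=O(n)$. The regret of a point at the farther of its two centers is $\Omega(|x_u-\theta|)$.

Take distinct points $x,y$ in one translate. With probability at least $1/(3dq)$, the value $\theta$ lies between $x_u$ and $y_u$, at distance at least $1/(3q)$ from both. Hence $\mathbb E\,\mathrm{gap}(\{x,y\})=\Omega(q^{-2})$. The same holds trivially for points in different translates.

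Since $\mathrm{gap}(B)\ge\frac1{2|B|}\sum_{x\ne y\in B}\mathrm{gap}(\{x,y\})$, Lemma 6.2 gives
$$\Omega(q^{-2})\,(n-|\mathcal B|)\le O(\varepsilon n).$$
For $q$ a small constant times $\varepsilon^{-1/2}$, this forces $|\mathcal B|\ge n/2=\Omega(\Gamma k\varepsilon^{-d/2})$. ∎

### 6.3 High dimension

Put $q=\lfloor\log_2k\rfloor$, $p=\lfloor1/(64\varepsilon^2)\rfloor\ge200$ and $d=pq$. Let $X_0=\{\pm d^{-1/2}\}^d$, and suppose that $|\mathcal B|\le\Gamma e^{d/32}$.

*Batch means are short.* By Jensen's inequality and $\cosh t\le e^{t^2/2}$,
$$e^{d\|\bar B\|^2}\le\frac1{|B|}\sum_{x\in X_0}e^{d\langle x,\bar B\rangle}\le\frac{2^d}{|B|}\,e^{d\|\bar B\|^2/2}.$$
Thus $\|\bar B\|^2\le\frac2d\ln(2^d/|B|)$. By concavity of the logarithm,
$$\sum_B\frac{|B|}n\|\bar B\|^2\le\frac2d\ln\frac{|\mathcal B|}\Gamma\le\frac1{16}.\tag{12}$$

*Random centers.* Split the coordinates into $q$ blocks of length $p$, and draw $\xi\in X_0$ uniformly. The centers are the $2^q$ points obtained from $\xi$ by negating whole blocks, and all prices are zero. Put
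$$t(v)=\max_c\langle v,c\rangle=\sum_{b=1}^q\big|\langle v^{(b)},\xi^{(b)}\rangle\big| .$$
A sum $S$ of $p$ random signs has $\mathbb E\,S^2=p$ and $\mathbb E\,S^4\le3p^2$, so $\mathbb E|S|\ge\sqrt{p/3}$ by Hölder's inequality. With Cauchy–Schwarz this gives, for $x\in X_0$ and any vector $v$,
$$\mathbb E\,t(x)\ge\frac1{\sqrt{3p}},\qquad\mathbb E\,t(x)^2\le\frac1p,\qquad\mathbb E\,t(v)\le\frac{\|v\|}{\sqrt p}.\tag{13}$$

For $x\in X_0$, one of these centers $c$, and $\alpha=\langle x,c\rangle$, we have $|\alpha|\le t(x)\le1$ and
$$1-\tfrac z2\alpha-\tfrac12\alpha^2\le2^{-z/2}\|x-c\|^z=(1-\alpha)^{z/2}\le1-\tfrac z2\alpha .$$
It follows that $\mathrm{cost}(\sigma,C)\le2^{z/2}n$. Since $t$ is convex and $z\ge1$, it also follows that
$$2^{-z/2}\,\mathrm{gap}(B)\ge\frac12\Big(\sum_{x\in B}t(x)-|B|\,t(\bar B)\Big)-\frac12\sum_{x\in B}t(x)^2 .$$
By (12) and (13),
$$\frac{\mathbb E\sum_B\mathrm{gap}(B)}{2^{z/2}n}\ge\frac1{2\sqrt p}\Big(\frac1{\sqrt3}-\frac14-\frac1{\sqrt p}\Big)>\frac1{8\sqrt p}\ge\varepsilon .$$
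This contradicts Lemma 6.2. Therefore $|\mathcal B|>\Gamma e^{pq/32}=\Gamma k^{\Omega(1/\varepsilon^2)}$. ∎

## 7 Conclusion and future work

We determined how far a dataset can be merged in advance if every fair $k$-median or $k$-means problem is to be solved on the merged data. The optimal number of batches is $\tilde\Theta(\Gamma k\varepsilon^{-\max\{d/2,z\}})$ in fixed dimension and $\Gamma k^{\Theta(1/\varepsilon^2)}$ in general.

It remains open whether the logarithmic factors and the randomness in Theorem 4.1 can be removed, how the two regimes meet as $d$ grows, and what happens for other values of $z$. We have not evaluated Algorithm 1 experimentally, and a practical version would benefit from a cheaper substitute for its quadratic programs.

## References

[1] S. Bandyapadhyay, F. V. Fomin, K. Simonov. On coresets for fair clustering in metric and Euclidean spaces and their applications. arXiv:2007.10137.

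[2] A. Barger, D. Feldman. $k$-means for streaming and distributed big sparse data. SDM 2016.

[3] S. Bera, D. Chakrabarty, N. Flores, M. Negahbani. Fair algorithms for clustering. NeurIPS 2019.

[4] D. Blackwell. An analog of the minimax theorem for vector payoffs. Pacific J. Math., 1956.

[5] V. Braverman, V. Cohen-Addad, S. H.-C. Jiang, R. Krauthgamer, C. Schwiegelshohn, M. B. Toftrup, X. Wu. The power of uniform sampling for coresets. arXiv:2209.01901.

[6] B. Chazelle, E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. Discrete Comput. Geom., 1989.

[7] K. Chen. On coresets for $k$-median and $k$-means clustering in metric and Euclidean spaces and their applications. SIAM J. Comput., 2009.

[8] F. Chierichetti, R. Kumar, S. Lattanzi, S. Vassilvitskii. Fair clustering through fairlets. NeurIPS 2017.

[9] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory, 1974.

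[10] D. Feldman, M. Schmidt, C. Sohler. Turning big data into tiny data. SODA 2013.

[11] M. Fiedler, P. Gritzmann. Coresets for weight-constrained anisotropic assignment and clustering. arXiv:2203.10864.

[12] M. Fiedler, P. Gritzmann, F. Klemm. On resolution coresets for constrained clustering. arXiv:2204.00893.

[13] S. Har-Peled, A. Kushal. Smaller coresets for $k$-median and $k$-means clustering. Discrete Comput. Geom., 2007.

[14] S. Har-Peled, S. Mazumdar. On coresets for $k$-means and $k$-median clustering. STOC 2004.

[15] L. Huang, S. H.-C. Jiang, N. K. Vishnoi. Coresets for clustering with fairness constraints. arXiv:1906.08484.

[16] L. Huang, J. Li, P. Lu, X. Wu. Coresets for constrained clustering: general assignment constraints and improved size bounds. arXiv:2301.08460.

[17] J. Matoušek. Efficient partition trees. Discrete Comput. Geom., 1992.

[18] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. Duke Math. J., 1962.

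[19] R. Pollack, M.-F. Roy. On the number of cells defined by a set of polynomials. C. R. Acad. Sci. Paris, 1993.

[20] M. Prabhu, C. Schwiegelshohn, S. Shyam. The price of capacities for clustering coresets. arXiv:2612.07399.

[21] M. Prabhu, C. Schwiegelshohn, S. Shyam, E. Waingarten. Coresets for capacitated clustering via dual concentration. arXiv:2611.09600.

[22] M. Schmidt, C. Schwiegelshohn, C. Sohler. Fair coresets and streaming algorithms for fair $k$-means clustering. arXiv:1812.10854.

[23] M. Schmidt, J. Wargalla. Coresets for constrained $k$-median and $k$-means clustering in low dimensional Euclidean space. arXiv:2106.07319.

[24] I. J. Schoenberg. On certain metric spaces arising from Euclidean spaces by a change of metric and their imbedding in Hilbert space. Ann. of Math., 1937.
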